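# How Many Arms Should a Safe Policy Mix?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $K$-armed bandits in which, with probability $1-\delta$, the policy of every round must have expected cost at most $\tau$. The agent knows a safe arm whose cost is $\tau-\gamma$. An optimal policy needs only two arms, and the optimistic-pessimistic algorithm of Pacchiano et al. (2020) never needs to mix more. We show that a learner with this property cannot be minimax optimal. More generally, we determine, up to universal constants, the minimax regret of algorithms whose policies mix at most $s$ arms. For long horizons $T$, it is

$$\frac1\gamma\left(\sqrt{KT}\,\Big(1+\frac{\log(K/\delta)}{s}\Big)^{1/4}+\sqrt{T\log(1/\delta)}\right).$$

Without a support restriction, the rate is $\sqrt{T(K+\log(1/\delta))}/\gamma$, with no hidden logarithms. Two-arm policies lose a factor $(\log K)^{1/4}$ at constant $\delta$, and a factor $K^{1/4}$ at $\delta=e^{-K}$. The upper bound is attained by an efficient algorithm that certifies the average cost of pools of arms.

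## 1 Introduction

In a *constrained multi-armed bandit*, each pull produces a reward and a cost. Pacchiano et al. (2020) studied the version in which the agent selects a distribution over the arms, called a *policy*, and each policy must have expected cost at most $\tau$. The agent can explore by diluting uncertain arms with a known safe arm. If that arm has cost $\tau-\gamma$, their *optimistic pessimistic bandit* (OPB) algorithm is safe with probability $1-\delta$ and has a regret bound of order

$$\gamma^{-1}\sqrt{T\,(K+\log(1/\delta))\,\log(KT/\delta)}.$$

An important ingredient of their work is sparsity. A linear program over the simplex with one additional constraint has a solution supported on two arms. This applies to the optimal policy and to the program that OPB solves in each round. It suggests that larger mixtures are never useful, and we ask whether this is true. *How many arms must a policy mix for the agent to learn at the optimal rate?*

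The answer is about $\log(K/\delta)$, whenever $\delta\ge e^{-K}$. The reason is that the constraint concerns only an average cost, so a pool of arms can share one confidence interval. Informally, pulling a pool $n$ times requires a safety margin that costs $\gamma^{-1}\sqrt{n\log(K/\delta)}$ in regret, whatever the size of the pool. Estimating all arms to accuracy $\epsilon$ in pools of size $s$ then costs $\gamma^{-1}(K/\epsilon)\sqrt{\log(K/\delta)/s}$. Stopping at accuracy $\epsilon$ costs $T\epsilon/\gamma$. Balancing these quantities produces a fourth root.

We prove that this trade-off is optimal up to constants. After defining the problem in Section 2, we propose the *pooled pessimistic bandit* (PPB) algorithm in Section 3 and bound its regret in Section 4. The effect we study is smaller than the logarithms usually hidden in $\widetilde{\mathcal O}$ notation, so the algorithm has to avoid all such losses. In Section 5, we prove a matching lower bound for every $K$, $T$ and $s$. It applies to all safe algorithms, whether or not they use confidence intervals. We discuss earlier work in Section 6.

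## 2 Problem Formulation

We write $[K]=\{1,\dots,K\}$ and $x_+=\max\{x,0\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

There are $K\ge2$ arms and a known horizon $T$. In round $t$, the agent uses its history and internal randomness to select a distribution $\pi_t$ on $[K]$. An arm $a_t\sim\pi_t$ is drawn with fresh randomness, and the agent observes a reward-cost pair $(r_t,c_t)$.

**Assumption 1.** The pairs produced by arm $a$ are i.i.d., independent of those of the other arms, and have means $\bar r_a,\bar c_a\in[0,1]$. Each coordinate is 1-sub-Gaussian about its mean.

**Assumption 2.** The cost $\bar c_1$ of arm 1 is known, and $\bar c_1<\tau\le1$. We set $\gamma=\tau-\bar c_1$.

Let $r_\pi$ and $c_\pi$ be the expected reward and cost of $\pi$. A policy is *feasible* if $c_\pi\le\tau$, and $r^*$ is the largest reward of a feasible policy. Let $\mathcal S$ be the event that $\pi_1,\dots,\pi_T$ are all feasible. An algorithm is

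- **$\delta$-safe** if $\mathbb P(\mathcal S)\ge1-\delta$ on every instance;
- **$s$-sparse** if every $\pi_t$ is supported on at most $s$ arms.

Throughout, $\delta\le1/100$ and $2\le s\le K$. The constraint applies to the policy actually selected. Thus, an agent that chooses a sparse policy at random must make sure that the chosen policy is feasible.

The regret is $\mathcal R(T)=\sum_{t=1}^T(r^*-r_{\pi_t})$. Infeasible policies can have negative regret, so we evaluate it on safe runs and define

$$\mathfrak R_s=\inf_{\substack{\delta\text{-safe, }s\text{-sparse}\\ \text{algorithms}}}\ \sup_{\text{instances}}\ \mathbb E\big[\mathcal R(T)\mathbf 1_{\mathcal S}\big].$$

Here $K,T,\tau,\bar c_1$ are fixed. Removing the indicator changes the expectation by at most $\delta T$. Our rate is expressed through

$$L=\log\frac1\delta,\qquad \Lambda=1+\frac{\log(K/\delta)}s,\qquad \Psi(T,\delta)=\min\big\{\sqrt{KT}\,\Lambda^{1/4},\,K^{1/3}T^{2/3}\big\}+\sqrt{TL}.$$

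The second term of the minimum matters only when $T<K\Lambda^{3/2}$.

**Notation:** We associate a line with each arm and take the upper envelope:

$$\ell_a(\lambda)=\gamma\bar r_a+\lambda(\tau-\bar c_a),\qquad \phi(\lambda)=\max_a\ell_a(\lambda),\qquad V=\gamma r^*.$$

The line $\ell_\pi$ of a policy is defined by averaging. Linear programming duality gives $V=\min_{\lambda\ge0}\phi(\lambda)$. Since $\phi(\lambda)\ge\ell_1(\lambda)\ge\lambda\gamma$ and $V\le\gamma$, there is a minimizer $\lambda^*\in[0,1]$. The function $\phi$ is convex and 1-Lipschitz, and $\ell_a\ge-1$ on $[0,1]$.

## 3 Pooled Pessimistic Bandit Algorithm

PPB searches for the minimum of $\phi$. It maintains an upper estimate $\theta$ of $V$ and an interval $I=[\lambda_-,\lambda_+]$ of length $w$. It also maintains up to two *guards*, which are arms whose lines certify the endpoints of $I$. The right guard is a cheap arm and is used to offset an expensive pool. The left guard is an expensive arm and is used to spend the budget left by a cheap pool.

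Set $\epsilon=\Psi(T,\delta)/T$. If $\epsilon>1$, PPB always plays arm 1. Otherwise, let $\epsilon_m=2^m\epsilon$, let $M\ge 0$ be the first integer with $\epsilon_M\ge1$, and set $\eta_m=\frac18+\frac1{8(m+1)}$.

> **Algorithm 1: Pooled Pessimistic Bandit (PPB)**
>
> **Input:** $T,\delta,s$.
>
> **Initialize:** $I=[0,1]$, $\theta=\gamma$ and phase $k=M$. The right guard is the safe arm. There is no left guard.
>
> **Repeat:**
>
> 1. For $m=M,M-1,\dots,k$, run $\mathrm{Test}(\lambda,\theta+2\epsilon_m,m)$ at $\lambda=\lambda_-+\eta_mw$ and at $\lambda=\lambda_+-\eta_mw$. Stop at the first test that returns an arm.
> 2. If an arm $a$ was returned at $\lambda$, run $\mathrm{Cut}(a,\lambda)$ and begin a new iteration.
> 3. Otherwise, run $\mathrm{Test}(\frac{\lambda_-+\lambda_+}2,\theta-\epsilon_k,k)$.
>    - If it returns "none", set $\theta\leftarrow\theta-\epsilon_k$.
>    - If it returns an arm and $k>0$, set $k\leftarrow k-1$.
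>    - If it returns an arm $a$ and $k=0$, run $\mathrm{Sample}(\{a\},T,\delta/10)$ and halt.

If a phase is about to begin its 51st iteration, PPB *gives up* and plays arm 1 from then on. The actual run is truncated after $T$ rounds. In the analysis, we let it continue. We now describe its components.

***Sources.*** A *source* $z=(G,n,\delta')$ consists of a pool $G\subseteq[K]$, a capacity $n$ and a confidence level $\delta'$. Drawing from $z$ means pulling a uniformly random arm of $G$. Let $c_z$ and $\ell_z$ be the mean cost and the line of this distribution. Let $\widehat c_i$ be the average cost of the first $i$ draws from this source, and let $N$ be its number of draws so far, capped at $n$. Define

$$\beta_i=\sqrt{\frac5i\log\frac{4n}{i\delta'}},\qquad u_z=\min\Big\{1,\min_{1\le i\le N}(\widehat c_i+\beta_i)\Big\},\qquad \omega_z=\min\{1,2\beta_N\},$$

with $u_z=\omega_z=1$ when $N=0$. The source is *valid* if $|\widehat c_i-c_z|\le\beta_i$ for all $1\le i\le N$. In that case, its pessimistic cost satisfies $c_z\le u_z\le c_z+\omega_z$. The safe arm also serves as a special source, with $u=\bar c_1$ and $\omega=0$.

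**Proposition 1** *(proof in Appendix A).* A source ever becomes invalid with probability at most $\delta'$. The sum of $\omega_z$ over $N=0,\dots,n-1$ is $\lesssim\min\{n,\sqrt{n\log(4/\delta')}\}$.

When $u_z\le\tau\le u_{z'}$ and $u_z<u_{z'}$, let $\mathrm{Mix}(z,z')$ be the mixture of the two sources whose pessimistic cost equals $\tau$. We play it by drawing a source and then an arm, and credit the observation to that source only. If the pools overlap, this is equivalent to drawing the arm from the mixture and then drawing the source label conditionally on the arm.

***Sample$(G,n,\delta')$.*** Create a new source $x=(G,n,\delta')$. Until it has been drawn $n$ times, play as follows:

- If $u_x>\tau$, mix $x$ with the right guard.
- If $u_x\le\tau$ and there is a left guard $g$ with $u_g>\tau$, mix $x$ with $g$.
- Otherwise, play $x$ alone.

***Cut$(a,\lambda)$.*** In phase $k$, create the source $z=(\{a\},n,\delta_k)$, where

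$$\delta_k=\delta2^{-k}/200,\qquad n=\lceil25\log(4/\delta_k)/\epsilon_k^2\rceil .$$

This choice ensures $2\beta_n<\epsilon_k$. Mix $z$ with the safe source until one of the following holds, checked in order:

- If $u_z<\tau$, make $z$ the right guard and set $\lambda_+=\lambda$.
- If $\widehat c_N-\beta_N>\tau$, make $z$ the left guard and set $\lambda_-=\lambda$.
- If $z$ has been drawn $n$ times, give up.

A guard keeps its source for as long as it remains a guard. Since $u_z$ never increases, the right guard always has pessimistic cost below $\tau$.

***Test$(\lambda,y,m)$.*** This routine looks for an arm whose line reaches height $y$ at $\lambda$. Let $N_0$ be the smallest power of 8 that is at least $2000(m+1)/\epsilon_m^2$. For integer levels $j\ge j_0=-\log_8N_0$, set

$$(N_j,b_j)=\begin{cases}(8^jN_0,\ 4^{-j}\epsilon_m/2),&j\le0,\\ (2^jN_0,\ \epsilon_m/2),&j\ge0,\end{cases}\qquad\quad \delta_{m,j}=\frac{\delta\,4^{-m}2^{-|j|}}{2000K}.$$

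Start with $S_{j_0}=[K]$. At level $j$:

1. Split $S_j$ into $\lceil|S_j|/(s-1)\rceil$ pools of size at most $s-1$. Run $\mathrm{Sample}(G,2|G|N_j,\delta_{m,j})$ for each pool $G$.
2. Discard an arm if it appeared at least $N_j$ times among the draws from its pool and its first $N_j$ values of $\gamma r_t+\lambda(\tau-c_t)$ in those draws average less than $y-b_j$.
3. If no arm survives, return "none". If $j\ge0$ and at least $K4^{-j}$ arms survive, return a uniformly random survivor. Otherwise, let $S_{j+1}$ be the survivors and continue.

The test ends by level $\lceil\log_4K\rceil$. We call it *correct* if it returns "none" and $\phi(\lambda)<y$, or returns an arm with $\ell_a(\lambda)\ge y-\epsilon_m$.

**Proposition 2.** PPB is $s$-sparse and $\delta$-safe. With probability at least $1-\delta$, all its sources remain valid.

*Proof.* Each policy uses a pool of at most $s-1$ arms and at most one other arm. Its pessimistic cost is at most $\tau$, so it is feasible when its sources are valid.

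Tests with index $m$ occur only in phases $k\le m$, so there are at most $150(m+1)$ of them. The confidence levels of all test pools therefore sum to at most

$$\sum_{m\ge0}150(m+1)\sum_{j\in\mathbb Z}K\delta_{m,j}=0.4\,\delta.$$

Calls to Cut contribute at most $50\sum_k\delta_k\le0.5\,\delta$, and the final call contributes $0.1\,\delta$. Apply Proposition 1. ∎

**Computational Complexity of PPB.** Each mixture has a closed form, and a level with $|S_j|$ arms lasts at least $|S_j|$ rounds. Thus, PPB needs $\mathcal O(1)$ amortized arithmetic operations per round.

**Remark 1.** Sampling an arm whose line is steep on $I$ can be expensive, even if the line is close to $V$ at the tested point. This is why Line 1 moves inward as its accuracy improves. Each pair of coarse tests bounds the slopes that the next pair can encounter.

## 4 Regret Analysis

In this section, we prove the following bound.

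**Theorem 1 (Regret of PPB).** There is a universal constant $C_1$ such that, on every instance, with probability at least $15/16$, all policies of PPB are feasible and

$$\mathcal R(T)\le C_1\Psi(T,\delta)/\gamma.$$

With the restart rule of Appendix B.2, the algorithm remains $s$-sparse and $\delta$-safe, and satisfies

$$\mathbb E[\mathcal R(T)\mathbf 1_{\mathcal S}]\lesssim\min\{T,\Psi(T,\delta)/\gamma\}.$$

The first claim is immediate when $\epsilon>1$, so assume $\epsilon\le1$. The definition of $\epsilon$ gives

$$\sqrt{TL}\le T\epsilon,\qquad \frac L\epsilon\le T\epsilon,\qquad \frac K\epsilon\le K\min\Big\{\frac{\sqrt\Lambda}\epsilon,\frac1{\epsilon^2}\Big\}\le T\epsilon.\tag{1}$$

Let $\mathcal E_t$ be the event that, when $\pi_t$ is selected, all sources so far are valid and all completed tests are correct. Let $\mathcal E$ be the event that this holds throughout the run. We say that a statement holds *before any failure* if it holds up to the first violation of these conditions.

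We first analyze a single test. For $\mathrm{Test}(\lambda,y,m)$, write $h_a=(y-\ell_a(\lambda))_+$, and set $S_j=\emptyset$ for levels that are not executed.

**Lemma 1** *(proof in Appendix B.1).* Conditionally on the past, a test with index $m$ is incorrect with probability at most $10^{-5}4^{-m}$, and

$$\mathbb E\sum_jN_j\sum_{a\in S_j}(\epsilon_m+h_a)\lesssim\frac{(m+1)K}{\epsilon_m}.$$

Moreover, $|S_j|N_j\le4KN_02^{-|j|}$ for every $j$.

A union bound over the tests, together with Proposition 2, gives $\mathbb P(\mathcal E)\ge0.98$. Next, we show that a constant number of iterations suffices in each phase.

**Lemma 2.** Before any failure, the following hold in phase $k$.

(a) $V\le\theta\le V+20\epsilon_k$.

(b) A guard created in phase $k'$ has height at least $V+\epsilon_{k'}$ at its endpoint of $I$. Its cost is below $\tau$ if it is the right guard, and above $\tau$ if it is the left guard. Moreover, $I\supseteq\{\lambda\in[0,1]:\phi(\lambda)<V+\epsilon_k\}$.

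(c) An arm returned in Line 3 satisfies $\ell_a\ge V-10\epsilon_k$ on $I$.

(d) PPB does not give up.

*Proof.* Claims (a) and (b) hold initially. We check the three possible outcomes of an iteration.

**Case 1: Line 1 returns an arm.** Here $\ell_a(\lambda)\ge\theta+\epsilon_m\ge V+\epsilon_k$. Since $\ell_a(\lambda^*)\le V$, we have $|\bar c_a-\tau|\ge\epsilon_k$. Cut stops no later than the first $N$ with $2\beta_N<|\bar c_a-\tau|$. It therefore finds the correct sign of $\bar c_a-\tau$ within its capacity. On the discarded side of $\lambda$, we have $\phi\ge\ell_a\ge V+\epsilon_k$. This preserves (b).

**Case 2: Line 3 returns "none".** Then $V<\theta-\epsilon_k$, so lowering $\theta$ preserves (a).

**Case 3: Line 3 returns an arm.** Both tests with index $k$ in Line 1 returned "none". By convexity and $\eta_k\le1/4$,

$$\phi\le\theta+2\epsilon_k\quad\text{on the middle half of }I.\tag{2}$$

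The returned line has height at least $\theta-2\epsilon_k$ at the midpoint. By (2), its absolute slope is at most $16\epsilon_k/w$. Thus, $\ell_a\ge\theta-10\epsilon_k$ on $I$, which proves (c). Evaluating at $\lambda^*\in I$ gives $\theta\le V+10\epsilon_k$, which is (a) for the next phase.

It remains to count iterations. By (a), Case 2 occurs at most 20 times in a phase. Let $w_0$ be the length of $I$ when phase $k$ begins. At that time, $\phi\le V+24\epsilon_k$ on the middle half of $I$. For $k<M$, this follows from (a) and from (2) in the preceding phase. For $k=M$, it follows from the Lipschitz property.

Contract this middle half toward $\lambda^*$ by a factor of 25. By convexity, $\phi<V+\epsilon_k$ on the resulting interval, which has length $w_0/50$. By (b), this interval stays inside $I$ throughout the phase. Each cut retains at most $7/8$ of $I$, and $(7/8)^{30}<1/50$. Hence, there are at most 29 cuts, and at most $29+20+1=50$ iterations. ∎

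For an arm or source $z$, define $\kappa_z=\max_{\lambda\in I}(V-\ell_z(\lambda))_+$. The next two lemmas bound this quantity and show that it is the price of a draw, apart from the safety margin.

**Lemma 3.** If a test with index $m$ starts before any failure, then $\kappa_a\lesssim(m+1)^2(\epsilon_m+h_a)$ for every arm $a$.

*Proof.* If $m=M$, then $\kappa_a\le2\le2\epsilon_M$. Otherwise, put

$$\rho=\eta_m-\eta_{m+1}=\frac1{8(m+1)(m+2)}.$$

We have $\phi\le y+3\epsilon_m$ on $[\lambda-\rho w,\lambda+\rho w]$. In Line 1, this follows by convexity from the two preceding tests with index $m+1$. In Line 3, it follows from (2), whose derivation does not depend on the outcome of that line. Consequently,

$$|\bar c_a-\tau|\,w\le(3\epsilon_m+h_a)/\rho.$$

Since $V\le y+\epsilon_m$, we obtain $\kappa_a\le\epsilon_m+h_a+(3\epsilon_m+h_a)/\rho$. ∎

We assign a nonnegative *charge* to each draw, using the values just before the draw.

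| Source drawn | Charge |
|---|---|
| The target $x$ of Sample | $\kappa_x+\omega_x$ |
| A guard $g$ created in phase $k$, during Sample | $(\omega_g-\epsilon_k)_+$ |
| The new source $z$ during Cut | $3\omega_z$ |
| The safe source | $0$ |

**Lemma 4.** On $\mathcal E_t$, the quantity $\gamma(r^*-r_{\pi_t})$ is nonnegative and is at most the conditional expected charge of round $t$.

*Proof.* Nonnegativity follows from feasibility. Write $\pi=\pi_t$, and let $\pi(z)$ be the weight of source $z$.

Suppose Sample mixes $x$ with a guard $g$, whose endpoint is $\lambda_g\in[0,1]$. The pessimistic cost of $\pi$ equals $\tau$, so $0\le\tau-c_\pi\le\pi(x)\omega_x+\pi(g)\omega_g$. Therefore,

$$\begin{aligned}\gamma(r^*-r_\pi)&=V-\ell_\pi(\lambda_g)+\lambda_g(\tau-c_\pi)\\&\le\pi(x)(\kappa_x+\omega_x)+\pi(g)\big(V-\ell_g(\lambda_g)+\omega_g\big).\end{aligned}$$

For a guard created in phase $k$, the last bracket is at most $\omega_g-\epsilon_k$ by Lemma 2(b). For the initial guard, it equals $V-\ell_1(1)\le0$.

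If Sample plays $x$ alone, there is no left guard, because a valid left guard has $u_g\ge c_g>\tau$. Then $0\in I$, and $\gamma(r^*-r_\pi)=V-\ell_x(0)\le\kappa_x$.

Finally, consider a round of $\mathrm{Cut}(a,\lambda)$. Since Cut has not stopped, $|\bar c_a-\tau|\le\omega_z$. Since $\ell_a(\lambda)\ge V$, it follows that $V-\gamma\bar r_a\le\omega_z$. The safe source contributes at most

$$\gamma(1-\pi(z))=\pi(z)(u_z-\tau)\le2\pi(z)\omega_z.$$

The total is at most $3\pi(z)\omega_z$. ∎

*Proof of Theorem 1.* By Lemma 4, $\gamma\,\mathbb E[\mathcal R(T)\mathbf 1_{\mathcal E}]$ is at most the expected sum of the charges over rounds in which $\mathcal E_t$ holds. We split this sum into four terms and bound each using (1).

**(I) The $\kappa$-charges of test pools.** A pool $G$ at level $j$ contributes at most $2N_j\sum_{a\in G}\kappa_a$. By Lemmas 1 and 3, a test with index $m$ contributes $\lesssim(m+1)^3K/\epsilon_m$ in expectation. Thus,

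$$\mathrm{(I)}\lesssim\frac K\epsilon\sum_{m\ge0}(m+1)^42^{-m}\lesssim T\epsilon.$$

**(II) The $\omega$-charges of test pools.** A level has at most $3K/s$ pools, whose capacities sum to at most $8KN_02^{-|j|}$. Also, $\log(4/\delta_{m,j})\lesssim(1+m+|j|)\log(K/\delta)$. By Proposition 1 and Cauchy–Schwarz, the level contributes

$$\lesssim K\min\Big\{N_02^{-|j|},\ \sqrt{\Lambda N_0(1+m+|j|)2^{-|j|}}\Big\}.$$

We use $N_0\lesssim(m+1)/\epsilon_m^2$ and sum over levels and tests to obtain

$$\mathrm{(II)}\lesssim K\min\Big\{\frac1{\epsilon^2},\frac{\sqrt\Lambda}\epsilon\Big\}\sum_{m\ge0}(m+1)^22^{-m}\lesssim T\epsilon.$$

**(III) Sources created by Cut.** A source created in phase $k$ has charge zero once it reaches its capacity, because then $\omega_z<\epsilon_k$. By Proposition 1, its lifetime charge is $\lesssim\log(4/\delta_k)/\epsilon_k$. There are at most 50 such sources per phase, so

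$$\mathrm{(III)}\lesssim\sum_{k\ge0}\frac{L+k}{2^k\epsilon}\lesssim T\epsilon.$$

**(IV) The target of the final call.** By Lemma 2(c) and Proposition 1, $\mathrm{(IV)}\lesssim T\epsilon+\sqrt{TL}\lesssim T\epsilon$.

Hence, $\mathbb E[\mathcal R(T)\mathbf 1_{\mathcal E}]\lesssim\Psi(T,\delta)/\gamma$. Markov's inequality and $\mathbb P(\mathcal E)\ge0.98$ prove the first claim. The second is deduced from it in Appendix B.2. ∎

## 5 Lower Bound

**Theorem 2.** Let $0\le\bar c_1<\tau\le1/4$. For all $T\ge1$, $2\le s\le K$ and $\delta\le1/100$,

$$\mathfrak R_s\gtrsim\min\{T,\Psi(T,\delta)/\gamma\}.$$

Fix a $\delta$-safe, $s$-sparse algorithm, and let $R$ be its worst-case value of $\mathbb E[\mathcal R(T)\mathbf 1_{\mathcal S}]$. In all instances below, arm 1 has reward 0, the other arms have reward 1, and costs are Gaussian with unit variance. Thus, the reward of $\pi_t$ is $p_t=1-\pi_t(1)$. We begin with the term that does not depend on $s$.

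**Lemma 5.** $R\gtrsim\min\{T,\sqrt{TL}/\gamma\}$.

*Proof.* Let $\epsilon=\min\{\gamma,\sqrt{L/T}\}$. Give every arm $a\ge2$ cost $\tau+\gamma$ in instance $\nu$, and cost $\tau+\gamma+\epsilon$ in instance $\nu'$. Let $E$ be the event that all policies are feasible for $\nu'$, so $\mathbb P_{\nu'}(E^c)\le\delta$. The chain rule and data processing for relative entropy give

$$\mathbb P_\nu(E^c)L-\log2\le\mathrm{KL}(\mathbb P_\nu,\mathbb P_{\nu'})\le T\epsilon^2/2\le L/2.$$

Hence, $\mathbb P_\nu(E)\ge1/3$. On $E$, every policy is also feasible for $\nu$, and

$$p_t\le\frac\gamma{2\gamma+\epsilon}\le\frac12-\frac\epsilon{6\gamma}.$$

Since $r^*=1/2$ in $\nu$, we obtain $R\ge T\epsilon/(18\gamma)$. ∎

The main step is the following lemma. Its proof first shows that the agent must explore many arms. It then shows that the few arms in any one policy could all be more expensive than they appear, which forces a safety margin during that exploration.

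**Lemma 6.** Let $K\ge3$, $0<\epsilon\le\gamma/3$ and $1\le H\le1/(2\epsilon)$. Suppose that $H=1$ or $H^2\le\Lambda/6$. Then

$$R\gtrsim\gamma^{-1}\min\{T\epsilon,\ KH/\epsilon\}.$$

*Proof.* We may assume $R\le T\epsilon/(40\gamma)$. Set $n=\lfloor1/(100\epsilon^2)\rfloor$. Since $\epsilon\le1/12$, we have $n\ge1$ and $n\ge1/(200\epsilon^2)$.

We draw an instance at random. Arm 2 has cost $\tau+\gamma$. Each arm $a\ge3$ is independently *light* or *heavy* with equal probability. Its cost is $\tau+\gamma+\epsilon\xi_a$, where $\xi_a=1$ if it is light and $\xi_a=H$ if it is heavy. All costs lie in $[0,1]$, and $r^*=1/2$. With $\sigma_t=\gamma(1-2p_t)$,

$$r^*-r_{\pi_t}=\frac{\sigma_t}{2\gamma},\qquad\quad \pi_t\text{ is feasible}\iff\sigma_t\ge\epsilon\sum_{a\ge3}\pi_t(a)\xi_a.\tag{3}$$

Probabilities without a subscript include the draw of the instance. We regard the successive costs of each arm as an i.i.d. sequence generated in advance.

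**Step 1: Light arms must be explored.** Fix an instance $\nu$ in which $a\ge3$ is light. Obtain $\nu'$ by changing its cost to $\tau+\gamma-\epsilon$. The optimal reward in $\nu'$ is

$$\frac{\gamma}{2\gamma-\epsilon}\ge\frac12+\frac{\epsilon}{4\gamma}.$$

Let $E_a$ be the event that all policies are feasible for $\nu$ and $a$ is pulled fewer than $n$ times. On $E_a$, the run is also safe for $\nu'$, and $p_t\le1/2$ in every round. Its regret in $\nu'$ is at least $T\epsilon/(4\gamma)$, so $\mathbb P_{\nu'}(E_a)\le1/10$.

The event $E_a$ depends on the cost sequence of $a$ only through its first $n$ entries. By Pinsker's inequality, the total variation distance between their laws under $\nu$ and $\nu'$ is at most $\epsilon\sqrt n\le1/10$. Thus, $\mathbb P_\nu(E_a)\le1/5$. Averaging over instances,

$$\mathbb P(\mathcal S,\ a\text{ is light and is pulled at least }n\text{ times})\ge\tfrac12(1-\delta-\tfrac15)\ge0.395.\tag{4}$$

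**Step 2: Few arms can be played with a small margin.** Call an arm $a\ge3$ *fresh* at the start of a round if

- it has been pulled fewer than $n$ times;
- the heavy-to-light likelihood ratio of its observed costs is at least $e^{-H^2}$; and
- it has not been *exposed* in an earlier round.

Let $F_t$ be the set of fresh arms in the support of $\pi_t$. Call round $t$ *risky* if $\sigma_t<H\epsilon\,\pi_t(F_t)$. In a risky round, all arms of $F_t$ become exposed. These definitions depend only on the history and the agent's internal randomness. We claim that

$$\sum_{a\ge3}\mathbb P(\mathcal S,\ a\text{ is ever exposed})\le0.02\,(K-2).\tag{5}$$

If $H=1$, every risky round is infeasible by (3), and the sum is zero. Suppose $H>1$. Call a risky round *fatal* if all arms of $F_t$ are heavy. By (3), a fatal round is infeasible.

Let $\mathcal G_t$ be generated by the agent's internal randomness, the history before round $t$, and the types of the arms exposed before round $t$. The likelihood of the history factorizes over the types, and the exposed set is determined without knowing the types. Therefore, given $\mathcal G_t$, the types of the unexposed arms are independent, with odds equal to their likelihood ratios. A fresh arm is then heavy with probability at least $(1+e^{H^2})^{-1}\ge e^{-2H^2}$. Since $|F_t|\le s$, a risky round is fatal with conditional probability at least $e^{-2sH^2}$.

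Let $D_t$ be the event that round $t$ is risky and no earlier round was fatal. Then $D_t\in\mathcal G_t$. The events $D_t\cap\{t\text{ is fatal}\}$ are disjoint subsets of $\mathcal S^c$, so

$$\delta\ge e^{-2sH^2}\sum_t\mathbb P(D_t).$$

On $\mathcal S$, every risky round satisfies $D_t$ and exposes at most $s$ arms. The sum in (5) is therefore at most $s\delta e^{2sH^2}$.

Since $1<H^2\le\Lambda/6$, we have $\log(K/\delta)>5s$. Hence,

$$2sH^2\le\frac{s+\log(K/\delta)}3\le\log(K/\delta)-3s.$$

It follows that $s\delta e^{2sH^2}\le Kse^{-3s}\le2e^{-6}K\le0.02(K-2)$, which proves (5).

**Step 3: Summing the margins.** For a light arm, the log-likelihood ratio after $i$ observations is $dW_i-id^2/2$. Here $d=(H-1)\epsilon$, and $W_i$ is a standard Gaussian random walk. We have $d\sqrt n\le H/10$ and

$$\mathbb P\Big(\min_{i\le n}W_i<-3\sqrt n\Big)\le e^{-9/2}<0.02.$$

Outside this event, the log-likelihood ratio is at least $-0.3H-H^2/200\ge-H^2$ for all $i\le n$.

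Call a round *$a$-regular* if it is not risky and $a\in F_t$. Let $M_a$ be the number of pulls of $a$ in such rounds, and let $A_a$ be the sum of $\pi_t(a)$ over them. Suppose $a$ is never exposed, its likelihood ratio stays at least $e^{-H^2}$ for its first $n$ observations, and it is pulled at least $n$ times. Then each of its first $n$ pulls occurs in an $a$-regular round, so $M_a\ge n$.

We also have $\mathbb P(M_a\ge n,\ A_a\le n/10)\le0.1$. To see this, count only the $a$-regular rounds in which the running sum defining $A_a$, including the current round, is at most $n/10$. This selection is made before the arm is drawn. The expected number of pulls of $a$ in these rounds is thus at most $n/10$, and Markov's inequality applies.

Combining these observations with (4) and (5),

$$\sum_{a\ge3}\mathbb P(\mathcal S,\ A_a>n/10)\ge(K-2)(0.395-0.02-0.02-0.1)\ge\frac{K-2}4.$$

On $\mathcal S$, every $\sigma_t$ is nonnegative, and $\sigma_t\ge H\epsilon\,\pi_t(F_t)$ whenever round $t$ is not risky. By (3),

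$$R\ge\frac{H\epsilon}{2\gamma}\,\mathbb E\Big[\mathbf 1_{\mathcal S}\sum_{a\ge3}A_a\Big]\ge\frac{H\epsilon}{2\gamma}\cdot\frac n{10}\cdot\frac{K-2}4\gtrsim\frac{KH}{\gamma\epsilon}.\qquad∎$$

*Proof of Theorem 2.* If $K=2$, then $\Lambda\le L$, so $\Psi(T,\delta)\lesssim\sqrt{TL}$ and Lemma 5 suffices. For $K\ge3$, apply Lemma 6 with

$$\epsilon=\min\Big\{\frac\gamma3,\ \sqrt{\frac KT}\,\Lambda^{1/4},\ \Big(\frac KT\Big)^{1/3}\Big\},\qquad H=\max\Big\{1,\min\Big\{\sqrt{\frac\Lambda6},\frac1{2\epsilon}\Big\}\Big\}.$$

Since $T\epsilon^2\le K\sqrt\Lambda$ and $T\epsilon^3\le K$, we have $KH/\epsilon\ge T\epsilon/3$. Thus, $R\gtrsim T\epsilon/\gamma$. Combining this with Lemma 5 proves the theorem. ∎

Theorems 1 and 2 together answer the question of Section 1.

**Corollary 1.** Under the conditions of Theorem 2, $\mathfrak R_s\asymp\min\{T,\Psi(T,\delta)/\gamma\}$. In particular,

$$\mathfrak R_K\asymp\min\Big\{T,\ \frac{\sqrt{T(K+\log(1/\delta))}}\gamma\Big\}.$$

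If, in addition, $\delta\ge e^{-K}$ and $T\ge K\Lambda^{3/2}/\gamma^2$, then

$$\frac{\mathfrak R_s}{\mathfrak R_K}\asymp\Big(1+\frac{\log(K/\delta)}s\Big)^{1/4}.$$

In this regime, $s\gtrsim\log(K/\delta)$ is necessary and sufficient for the optimal rate.

*Proof.* For $s=K$, we have $\sqrt{KT}\Lambda^{1/4}\le\sqrt{KT\Lambda}\lesssim\sqrt{T(K+L)}$. The minimum in $\Psi$ is at least $\sqrt{KT}$ when $T\ge K$, and at least $T$ otherwise. This gives the formula for $\mathfrak R_K$. Under the additional conditions, $L\le K$ and $\sqrt{KT}\Lambda^{1/4}\le\min\{K^{1/3}T^{2/3},\gamma T\}$, which gives the ratio. ∎

## 6 Related Work

Our model, the two-arm structure of its linear program, and the use of pessimistic costs to set mixing weights come from Pacchiano et al. (2020). Their lower bound has order $\max\{\sqrt{KT},\gamma^{-2}\}$. Pacchiano et al. (2025) refine the dependence on the reward of the safe arm and treat nonlinear models. Our unrestricted rate removes the factor $\sqrt{\log(KT/\delta)}$ from the OPB bound and comes with a matching lower bound. The guarantees differ in one respect: their regret bound holds with probability $1-\delta$, whereas we require safety at that level and bound regret in expectation. For $\delta=1/T$, both yield bounds on ordinary expected regret.

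For hard constraints with adversarial losses, Stradi et al. (2025) and Genalti et al. (2025) prove lower bounds of order $\sqrt T$ divided by the Slater margin. Lemma 5 is a standard two-point argument of this kind, with the dependence on $\delta$ retained. Zuo and Stradi (2026) separate the margin of the known baseline from the best available margin, and obtain the optimal dependence on both margins and on $T$, up to logarithms. The two margins coincide in our hard instances. To our knowledge, earlier work neither determines the joint dependence on $K,T,\gamma,\delta$ up to constants nor studies the statistical price of a small support.

Several of our tools adapt ideas from unconstrained bandits. The capacity-dependent radii in Proposition 1 follow the peeling used for MOSS (Audibert and Bubeck, 2009). Our test avoids a union bound over arms in the spirit of median elimination (Even-Dar et al., 2006) and exponential-gap elimination (Karnin et al., 2013). The use of side points and a midpoint to minimize a noisy convex function follows Agarwal et al. (2011). Step 1 of Lemma 6 is the usual minimax change of measure (Lattimore and Szepesvári, 2020, Chapter 15). The dependence on $s$ comes from the pooled certificates and from the exposure argument in Step 2.

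## 7 Conclusions

We determined the minimax regret of safe $K$-armed bandits with one linear constraint as a function of the number of arms that a policy may mix. Two arms are enough to represent the optimum, but optimal learning requires about $\log(K/\delta)$ of them when $\delta\ge e^{-K}$. With such mixtures, the failure probability can be reduced from a constant to $e^{-K}$ at only a constant-factor increase in regret. Our results assume a known horizon, and the lower bound uses Gaussian costs. A natural next question is the corresponding trade-off for $m$ constraints, where an optimal policy may already need $m+1$ arms.

## References

- A. Agarwal, D. Foster, D. Hsu, S. Kakade and A. Rakhlin. Stochastic convex optimization with bandit feedback. *NeurIPS*, 2011.
- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.
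- G. Genalti, F. E. Stradi, M. Castiglioni, A. Marchesi and N. Gatti. Data-dependent regret bounds for constrained MABs. arXiv:2505.20010, 2025.
- Z. Karnin, T. Koren and O. Somekh. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- A. Pacchiano, M. Ghavamzadeh, P. Bartlett and H. Jiang. Stochastic bandits with linear constraints. arXiv:2006.10185, 2020.
- A. Pacchiano, M. Ghavamzadeh and P. Bartlett. Contextual bandits with stage-wise constraints. *JMLR*, 26, 2025.
- F. E. Stradi, M. Castiglioni, A. Marchesi and N. Gatti. Learning adversarial MDPs with stochastic hard constraints. *ICML*, 2025.
- Q. Zuo and F. E. Stradi. Toward optimal regret in adversarial MDPs with stochastic hard constraints. arXiv:2610.12153, 2026.

## A Proofs of Section 3

*Proof of Proposition 1.* By Hoeffding's lemma and Assumption 1, a reward or cost drawn from any mixture of arms is sub-Gaussian about the mixture's mean with variance proxy $1+\frac14$. The maximal inequality for sums $Q_i$ of such centered variables, chosen adaptively or not, gives

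$$\mathbb P\Big(\max_{i\le N}|Q_i|>x\Big)\le2\exp\Big(-\frac{2x^2}{5N}\Big).\tag{6}$$

For each integer $l\ge0$ with $n2^{-l}\ge1$, apply (6) to the indices $i\le n2^{-l}$, with

$$x_l^2=\tfrac52\,n2^{-l}\log(2^{l+2}/\delta').$$

The failure probabilities sum to at most $\delta'$. If $n2^{-l-1}<i\le n2^{-l}$, then $x_l\le i\beta_i$. This proves the first claim.

For the second, each of the $n$ summands is at most 1. Also,

$$1+2\sum_{i=1}^{n}\beta_i\lesssim\sqrt{n\log(4/\delta')}+\int_0^n\sqrt{\frac{\log(n/x)}x}\,dx\lesssim\sqrt{n\log(4/\delta')}.\qquad∎$$

## B Proofs of Section 4

### B.1 Proof of Lemma 1

We always have $\theta\le1$ and $\epsilon_m<2$, so $y\le5$ and $h_a\le6$. By construction,

$$N_jb_j^2=2^{|j|}N_0\epsilon_m^2/4\ge500(m+1)2^{|j|}.\tag{7}$$

The draws from a pool are i.i.d., regardless of the rounds in which they occur. For arm $a$, the observation $\gamma r_t+\lambda(\tau-c_t)$ has mean $\ell_a(\lambda)$ and is 2-sub-Gaussian. No independence between reward and cost is needed for this.

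An arm of $S_j$ appears a binomial number of times, with mean $2N_j$. It appears fewer than $N_j$ times with probability at most $e^{-N_j/4}$. Thus, if $h_a\ge2b_j$, its conditional probability of surviving level $j$ is at most

$$e^{-N_j/4}+e^{-N_jh_a^2/32}\le2e^{-N_jh_a^2/144}.\tag{8}$$

**Correctness.** If $\phi(\lambda)\ge y$, a fixed maximizing arm is discarded with probability at most $\sum_je^{-N_jb_j^2/8}$. This bounds the probability of an incorrect "none".

An arm returned at level $j\ge0$ is uniform among at least $K4^{-j}$ survivors. By (8), the probability of returning an arm with $h_a>\epsilon_m=2b_j$ at that level is at most $2\cdot4^je^{-N_j\epsilon_m^2/144}$. By (7), the total error probability is at most

$$\sum_{j\in\mathbb Z}e^{-62(m+1)2^{|j|}}+2\sum_{j\ge0}4^je^{-13(m+1)2^j}\le10^{-5}4^{-m}.$$

**Number and quality of draws.** Let $K_j=K\min\{1,4^{1-j}\}$. The stopping rule ensures $|S_j|\le K_j$, and direct substitution gives

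$$K_jN_j\le4KN_02^{-|j|},\qquad K_jN_jb_j\le2KN_0\epsilon_m2^{-|j|}.\tag{9}$$

Let $j>j_0$. By (7), the function $h\mapsto he^{-N_{j-1}h^2/144}$ is decreasing for $h\ge2b_{j-1}$. Applying (8) at level $j-1$, every arm with $h_a\ge2b_{j-1}$ satisfies

$$h_a\,\mathbb P(a\in S_j)\le4b_{j-1}\exp(-2^{|j-1|})\le4b_{j-1}4^{-|j-1|}.$$

These arms contribute at most $4K_jb_{j-1}$ to $\mathbb E\sum_{a\in S_j}h_a$. The other arms contribute at most $2K_jb_{j-1}$. Since $\epsilon_m\le2b_{j-1}$,

$$\mathbb E\sum_{a\in S_j}(\epsilon_m+h_a)\le8K_jb_{j-1}\le32K_jb_j.$$

The bound $32K_jb_j$ also holds at $j=j_0$. Indeed, $N_{j_0}=1$, so (7) gives $b_{j_0}\ge8\ge\epsilon_m+h_a$. Multiplying by $N_j$, summing over $j$, and using (9) bounds the expectation in the lemma by a constant times $KN_0\epsilon_m\lesssim(m+1)K/\epsilon_m$. ∎

### B.2 From constant probability to expected regret

We run PPB on increasing horizons and restart a run when its observed reward falls too far below a benchmark learned from earlier runs.

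Let $J=\lceil\log_2T\rceil$. For $0\le j\le J$ and $i\ge0$, set

$$T_j=\lceil T2^{-j}\rceil,\qquad \delta^{(j,i)}=\delta2^{-i-j-2}.$$

Then $T_J=1$, $T_j\le2T2^{-j}$ and $T_{j-1}\le2T_j$. From the definition of $\Psi$,

$$\Psi(T_j,\delta^{(j,i)})\lesssim\sqrt{1+i+j}\;2^{-j/2}\,\Psi(T,\delta).$$

We may therefore choose a universal constant $C_2$ such that $B=C_2\Psi(T,\delta)/\gamma$ and $B_j=2^{-j/4}B$ satisfy

$$B\ge5\sqrt T,\qquad C_1\Psi(T_j,\delta^{(j,i)})/\gamma\le2^iB_j.$$

**The restart rule.** Set $v=0$. In stages $j=J,J-1,\dots,0$, make attempts $i=0,1,\dots$ as follows.

1. Run a new copy of PPB with horizon $T_j$ and confidence $\delta^{(j,i)}$.
2. Interrupt it as soon as the sum of $v-r_t$ over this attempt exceeds $3\cdot2^iB_j$, and begin the next attempt.
3. If it finishes without interruption, end the stage. If, moreover, $i=0$, replace $v$ by $\max\{v,(\sum_tr_t-B_j)/T_j\}$, where the sum is over this attempt.

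This process lasts at least $T$ rounds, and we play its first $T$ rounds. It is $s$-sparse. It is $\delta$-safe because $\sum_{j,i}\delta^{(j,i)}\le\delta$.

**Regret.** For the analysis, let the process continue past round $T$, but stop it just before its first infeasible policy. Every round of this stopped process has nonnegative regret, and its total regret is at least $\mathcal R(T)\mathbf 1_{\mathcal S}$.

Let $v_j$ be the benchmark at the start of stage $j$. Set $X_j=(r^*-v_j)_+$ and $Y_j=(v_j-r^*)_+$, with both equal to zero if the stopped process does not reach that stage.

Imagine extending each attempt to its full horizon. Let $Z_{j,i}$ be the largest absolute partial sum of $r_t-r_{\pi_t}$ in this extension, or zero if the attempt never starts. By (6) and $B\ge5\sqrt T$, conditionally on the past,

$$\mathbb P(Z_{j,i}>B_j)\le\frac1{16},\qquad \mathbb EZ_{j,i}\lesssim B_j,\qquad \mathbb E(Z_{j,i}-B_j)_+\le\frac{3T_j}{B_j}e^{-5\cdot2^{j/2}}.\tag{10}$$

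Call an attempt *good* if its extension is safe, has regret at most $2^iB_j$, and has $Z_{j,i}\le B_j$. By the first claim of Theorem 1, each attempt is good with conditional probability at least $7/8$. A good attempt is not interrupted if $T_jY_j\le2^iB_j$.

*The benchmark is rarely too high.* Every completed attempt of the stopped process is safe. Hence,

$$Y_j\le\sum_{l>j}\frac{(Z_{l,0}-B_l)_+}{T_l}.$$

By (10), $\mathbb EY_j\lesssim1/B$. It follows that $\sum_jT_j\mathbb EY_j\lesssim T/B\lesssim B$.

*The benchmark is rarely too low.* We always have $X_{j-1}\le X_j$. If $X_j>0$ and attempt 0 is good, that attempt finishes and gives $X_{j-1}\le3B_j/T_j$. Therefore,

$$T_{j-1}\mathbb EX_{j-1}\le6B_j+\tfrac14T_j\mathbb EX_j.$$

Since $T_JX_J\le1$, summing this recursion gives $\sum_jT_j\mathbb EX_j\lesssim B$.

*Regret of a stage.* An attempt has not been interrupted before its last round, and that round has regret at most 1. Its regret is thus at most

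$$3\cdot2^iB_j+T_jX_j+Z_{j,i}+1.$$

Let $i_0$ be the least $i\ge0$ with $2^iB_j\ge T_jY_j$. Conditionally on the start of the stage, attempt $i_0+l$ begins with probability at most $8^{-l}$. Also, $X_j>0$ implies $i_0=0$, and $B_j\ge1$. The conditional expected regret of the stage is therefore

$$\lesssim2^{i_0}B_j+T_jX_j\lesssim B_j+T_j(X_j+Y_j).$$

Taking expectations and summing over stages gives $\mathbb E[\mathcal R(T)\mathbf 1_{\mathcal S}]\lesssim B$. Together with $\mathcal R(T)\le T$, this proves the second claim of Theorem 1. ∎
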